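# λ = 1/(1+√(1−γ²)) Minimises the Worst-Case Asymptotic Inefficiency of Averaged Linear TD(λ)

Claude

*Autonomous unpublished manuscript*

Running head: The Minimax λ

Keywords: reinforcement learning, temporal differences, eligibility traces, bias and variance

## Abstract

Linear TD(λ) converges with probability one for every λ, and λ is known to trade bias against variance. The convergence theorems do not say which value to use.

This paper computes the exact worst case of both quantities, over all finite absorbing Markov chains and all linear representations. It treats TD(λ) with discount γ < 1, updates after each sequence, and averaged weights. Bias is compared with the error of the best approximation in the representation. When the true values can be represented, the asymptotic variance of each linear function of the predictions is compared with the Cramér–Rao bound for unrestricted values at the same maximal noise level. With H = 1/(1−γ²), the worst-case loss of both TD(0) and TD(1) is a factor of exactly H. The worst-case loss is uniquely minimised by λ = 1/(1+√(1−γ²)), where it is less than √H/2 + 1. No stable eligibility trace with fixed summable scalar weights, whatever its shape, has a worst-case variance factor below √H/2.

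## 1 Introduction

The TD(λ) algorithms of Sutton (1988) range from TD(0), which learns each prediction from the next one, to TD(1), which learns it from the observed return. Sutton found in experiments that intermediate values of λ can beat both extremes, and Watkins (1989) explained the choice as one between bias and variance. Dayan and Sejnowski (1994) studied convergence with probability one and asymptotic normality for linearly independent representations. Their account of the rate of convergence ends with the same trade-off, which they left unquantified.

Much has since been learnt about each side of it. Tsitsiklis and Van Roy (1997) proved convergence for general linear representations and bounded the bias of the limit. Yu and Bertsekas (2010) and Scherrer (2010) gave sharper bounds that depend on the problem. The asymptotic variance on a given problem was studied by Konda (2002), Ueno *et al* (2011) and Devraj and Meyn (2017). For look-up tables, Singh and Dayan (1998) computed error curves, Kearns and Singh (2000) bounded the error of a phased algorithm, and Cheikhi and Russo (2023) compared the two extremes exactly.

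The closest work is that of Tagorti and Scherrer (2014), Mou *et al* (2021) and Duan and Wainwright (2022), who give finite-sample bounds in which the effect of λ can be seen. The last two papers also prove statistical lower bounds. The values of λ that such results suggest depend on mixing times, noise covariances or approximation errors, which the learner does not usually know.

This paper asks how much a given λ can lose against an ideal learner, which estimates the whole table of values efficiently and then fits the representation to it. For averaged weights and a given bound on the noise, the asymptotic answer can be found exactly. It is a U-shaped function of λ, with a symmetry that exchanges TD(0) and TD(1). The fixed point of that symmetry is the minimax λ. We then show that changing the shape of the trace can improve its worst-case variance factor by less than 1. To our knowledge, neither the curve, its minimiser, nor this property of exponential traces has been found before.

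## 2 Definitions and Results

A *problem* consists of an absorbing Markov chain, its rewards and a representation:

| Symbol | Meaning |
|---|---|
| $\mathcal N$ | finite set of non-terminal states, all accessible |
| $Q=(q_{ij})$ | transition probabilities within $\mathcal N$ |
| $\mu_i$ | probability of starting at $i$ |
| $d_i$ | expected number of visits to $i$ in one sequence |
| $x_i$ | vector of features representing $i$, of any dimension |
| $r_t$ | reward for leaving the $t$th state $i_t$ of a sequence |

Given the states, the rewards are independent, with finite variances and distributions that depend only on the transition. All functions of the state are zero at terminal states. The correct prediction is $v(i)=\mathbb E[\sum_t\gamma^{t-1}r_t\mid i_1=i]$.

Fix $\gamma,p\in(0,1]$, not both 1, and consider all problems with $\sum_jq_{ij}\le p$ for every $i$. Put

$$\theta=\gamma\sqrt p,\qquad H=\frac1{1-\theta^2}.$$

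The case $p=1$ covers every discounted problem, and is the one described in the abstract. The case $\gamma=1$ covers undiscounted problems that end with probability at least $1/H$ at each step.

We use the inner product $\langle f,g\rangle=\sum_id_if(i)g(i)$ and its norm. The adjoint of $Q$ is $Q^*=D^{-1}Q^TD$, where $D=\operatorname{diag}(d)$. Let $\mathcal F\ne\{0\}$ be the space of functions $i\mapsto w\cdot x_i$, and let $\Pi$ be the orthogonal projection onto it.

The learner sees independent sequences, and predicts $z_n(i)=w_n\cdot x_i$ after $n$ of them. From any fixed $w_0$, it updates

$$w_{n+1}=w_n+\alpha_{n+1}\sum_t\delta_t(z_n)\sum_{j=0}^{t-1}k_j\,x_{i_{t-j}},\qquad \delta_t(z)=r_t+\gamma z(i_{t+1})-z(i_t).\tag{1}$$

Here $\alpha_n=\alpha n^{-\kappa}$, with $\alpha>0$ and $1/2<\kappa<1$. The learner reports the average $\bar z_n=(z_0+\dots+z_{n-1})/n$.

TD(λ) has $k_j=(\gamma\lambda)^j$. More generally, a *trace* is any bounded real sequence with $\sum_j|k_j|p^{j/2}<\infty$. This includes multi-step returns and all their mixtures. A trace is *stable* if, on every problem with a single feature, the mean update is a strictly decreasing function of the weight. We will see that TD(λ) is stable.

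**The standard of comparison.** Let $\sigma^2(i)=\mathbb E[\delta_t(v)^2\mid i_t=i]$. The *noise level* is $\sigma^2=\max_i\sigma^2(i)$, which we assume is positive. For $g\in\mathcal F$, define

$$B(g)=\sigma^2\,\|(I-\gamma Q^*)^{-1}g\|^2.\tag{2}$$

This is the Cramér–Rao bound, per sequence, for estimating $\langle g,v\rangle=\langle g,\Pi v\rangle$ under Gaussian noise of that level, without assuming that $v\in\mathcal F$.

To see this, let the $\delta_t(v)$ be Gaussian with variance $\sigma^2$, independent of the transitions, and add an unknown $\eta(i)$ to the reward for leaving $i$. The Fisher information for $\eta$ is $D/\sigma^2$, and $\langle g,v\rangle$ changes by $\langle(I-\gamma Q^*)^{-1}g,\eta\rangle$. This gives (2). Lemma 1 below shows that averaged TD(0) with a look-up table attains the bound.

For a stable trace and $v\in\mathcal F$, the same lemma shows that $\sqrt n\langle g,\bar z_n-v\rangle$ is asymptotically normal. Call its limiting variance $\mathcal V(g)$. The *inefficiency* on the problem is

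$$\max_{0\ne g\in\mathcal F}\ \mathcal V(g)/B(g).$$

Also let $\tau=\sum_jB(g_j)$, summed over an orthonormal basis of $\mathcal F$. The standard for the total squared error is then $\|v-\Pi v\|^2+\tau/n$.

Finally, write $\beta=\lambda\theta$, $\theta=\tanh a$ and $\beta=\tanh b$, so that $0\le b\le a$ and $H=\cosh^2a$. Define

$$\rho(\lambda)=\max_{\varphi\in\mathbb R}\left(1+\frac{\sinh^2b}{\cosh^2(a-\varphi)}\right)\left(1+\frac{\sinh^2(a-b)}{\cosh^2\varphi}\right).\tag{3}$$

The maximum is attained in $[0,a]$, since moving $\varphi$ towards that interval decreases neither factor. Taking $\varphi=0$ and $\varphi=a$ shows that $\rho\ge\cosh^2(a-b)$ and $\rho\ge\cosh^2b$.

> **Theorem E (exact worst cases)** For every problem and every $\lambda\in[0,1]$, the predictions of TD(λ) converge with probability one to a limit $z_\infty$, and:
>
> 1. $\|z_\infty-v\|^2\le\cosh^2(a-b)\,\|v-\Pi v\|^2$.
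> 2. If $v\in\mathcal F$, the inefficiency is at most $\rho(\lambda)$.
> 3. The total error satisfies
> $$\limsup_{n\to\infty}\frac{\mathbb E\|\bar z_n-v\|^2}{\|v-\Pi v\|^2+\tau/n}\le\rho(\lambda).$$
> This also holds if a problem with $v\in\mathcal F$ has $\eta_n(i_t)$ added to its rewards in the run of length $n$, where $\eta_n\to0$. In that case $v$ is the shifted value and $\tau$ is that of the unshifted problem.
>
> None of the three constants can be reduced, even for a single feature. Moreover, for every $\epsilon>0$ there is one problem with $v\in\mathcal F$ on which the inefficiency exceeds $\rho(\lambda)-\epsilon$ for all λ at once.

The shifted form of part 3 covers the regime in which bias and sampling error are of the same size.

> **Theorem L (the minimax λ)** The function $\rho$ satisfies $\rho(0)=\rho(1)=H$ and $\rho(\lambda)=\rho\big((1-\lambda)/(1-\theta^2\lambda)\big)$. It is strictly decreasing up to
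> $$\lambda^*=\frac1{1+\sqrt{1-\theta^2}}=\frac{\sqrt H}{1+\sqrt H}$$
> and strictly increasing thereafter. With $c=\sqrt H$,
> $$\rho(\lambda^*)=\begin{cases}(c+1)^2/(2c+1)&\text{if }c\ge1+\sqrt2,\\ 4c^2/(c+1)^2&\text{otherwise.}\end{cases}$$
> In both cases $\rho(\lambda^*)<\sqrt H/2+1$.

> **Theorem S (other shapes)** For every stable trace, the supremum of the inefficiency over problems with $v\in\mathcal F$ is at least $\sqrt H/2$.

For $p=1$, some values are:

| $\gamma$ | $\lambda^*$ | worst case at $\lambda=0$ or $1$ | worst case at $\lambda^*$ |
|---|---|---|---|
| 0.9 | 0.696 | 5.3 | 1.9 |
| 0.99 | 0.876 | 50.3 | 4.3 |
| 0.999 | 0.957 | 500.3 | 11.9 |

The next three sections give the proofs.

## 3 Convergence and Bias

Since $d_j=\mu_j+\sum_id_iq_{ij}$, the matrix $Q^*$ is non-negative with row sums at most 1. Jensen's inequality gives

$$\|Q^*f\|^2\le\sum_{i,j}d_iq_{ij}f(i)^2\le p\|f\|^2.$$

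Thus $T=Q^*/\sqrt p$ is a *contraction*, meaning that $\|T\|\le1$. Put

$$\psi_j=k_jp^{j/2},\qquad\psi(\zeta)=\sum_j\psi_j\zeta^j,\qquad V=I-\theta T,\qquad A=V\psi(T).$$

Then $B(g)=\sigma^2\|V^{-1}g\|^2$. For TD(λ), $\psi(T)=U^{-1}$, where $U=I-\beta T$. We use the same notation for any contraction $T$ on a finite-dimensional real inner product space.

Write $e_t(f)=\sum_{j<t}k_jf(i_{t-j})$. By the Markov property,

$$\mathbb E\sum_te_t(f)\,y(i_t)=\sum_jk_j\langle f,Q^jy\rangle=\langle\psi(T)f,y\rangle.\tag{4}$$

Given the past, $\delta_t(z)$ has mean $[(I-\gamma Q)(v-z)](i_t)$. Therefore

$$\mathbb E\sum_t\delta_t(z)e_t(f)=\langle Af,v-z\rangle.\tag{5}$$

In particular, a trace is stable exactly when $\langle Af,f\rangle>0$ for every allowed chain and every $f\ne0$. The map $\Pi A$ is then a bijection of $\mathcal F$.

The first lemma is the averaging argument of Polyak and Juditsky (1992), in the form that we need.

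> **Lemma 1** For a stable trace, $z_n$ converges with probability one to the unique $z_\infty\in\mathcal F$ such that $\langle Af,v-z_\infty\rangle=0$ for all $f\in\mathcal F$. For $f\in\mathcal F$,
> $$\langle\Pi Af,\bar z_n-z_\infty\rangle=\frac1n\sum_{l=1}^n\xi_l(f)+o(n^{-1/2})$$
> in root mean square, where the $\xi_l(f)$ are independent copies of the zero-mean variable $\sum_t\delta_t(z_\infty)e_t(f)$. If $v\in\mathcal F$, then $z_\infty=v$ and
> $$\mathcal V(\Pi Af)=\mathbb E\sum_t\sigma^2(i_t)\,e_t(f)^2.\tag{6}$$

*Proof.* The part of $w$ orthogonal to all the $x_i$ plays no role, so work in their span. Let $u_n$ be the difference between $w_n$ and the weights for $z_\infty$. Then

$$u_{n+1}=u_n-\alpha_{n+1}K_{n+1}u_n+\alpha_{n+1}\xi_{n+1},$$

where the pairs $(K_n,\xi_n)$ are independent and identically distributed. They are square integrable, because the length of a sequence has geometric tails. By (5), $\mathbb E\xi_n=0$, and $\bar K=\mathbb EK_n$ has a positive definite symmetric part. So there are constants $c_1,c_2>0$ with

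$$\mathbb E\big[|u_{n+1}|^2\mid u_0,\dots,u_n\big]\le(1-c_1\alpha_{n+1}+c_2\alpha_{n+1}^2)|u_n|^2+c_2\alpha_{n+1}^2.$$

Since $\sum\alpha_n^2<\infty$, the almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, with probability one, $|u_n|^2$ converges and $\sum\alpha_{n+1}|u_n|^2<\infty$. Hence $u_n\to0$. Taking expectations, and using $\alpha_n/\alpha_{n+1}=1+o(\alpha_n)$, induction gives $\mathbb E|u_n|^2=O(\alpha_n)$.

The recursion can be rearranged as

$$\bar K\sum_{l<n}u_l=\sum_{l<n}\xi_{l+1}-\sum_{l<n}(K_{l+1}-\bar K)u_l+\sum_{l<n}\frac{u_l-u_{l+1}}{\alpha_{l+1}}.$$

The second sum on the right is a martingale with root mean square $O(n^{(1-\kappa)/2})$. Summation by parts bounds the third by $O(n^{\kappa/2})$. Both are $o(\sqrt n)$, which proves the expansion. Normality follows from the central limit theorem. Equation (6) holds because the $\delta_t(v)$ are martingale differences. ∎

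For the rest of this section, the trace is that of TD(λ). The calculations are simplest in terms of the Möbius transform $J=(T-\theta I)V^{-1}$, a standard device in the theory of contractions (Sz.-Nagy & Foias, 1970). Put

$$C=\cosh(a-b),\qquad S=\sinh(a-b),\qquad P=V^{-1}/\cosh a.$$

Multiplying out gives

$$P=(\cosh a)I+(\sinh a)J,\qquad TP=(\sinh a)I+(\cosh a)J,\qquad UP=\frac{CI+SJ}{\cosh b}.\tag{7}$$

It follows that

$$\mathcal D(u):=\|u\|^2-\|Ju\|^2=\|Pu\|^2-\|TPu\|^2\ge0.\tag{8}$$

So $J$ is a contraction. Conversely, any contraction $J$ defines a contraction $T$ through (7).

By (7), every $f$ can be written as

$$f=Cu+SJu,\qquad\text{with}\quad U^{-1}f=(\cosh b)Pu,\quad Af=\frac{\cosh b}{\cosh a}\,u.\tag{9}$$

Squaring $\|f-Cu\|\le S\|u\|$ gives $2C\langle f,u\rangle\ge\|f\|^2+\|u\|^2$. Hence

$$\langle f,Af\rangle\ge\|f\|\,\|Af\|/C.\tag{10}$$

Thus TD(λ) is stable, and Lemma 1 proves its convergence.

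To bound the bias, take $f=z_\infty-\Pi v$, and suppose that $f\ne0$. The equation for $z_\infty$ gives $\langle Af,f\rangle=\langle Af,v-\Pi v\rangle$. By (10), the part of $Af$ orthogonal to $f$ has norm at most $S\langle Af,f\rangle/\|f\|$. Since $v-\Pi v$ is orthogonal to $f$, we get $\|f\|\le S\|v-\Pi v\|$. Pythagoras' theorem now proves part 1 of Theorem E.

For $p=1$, the constant is

$$C^2=\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)}.$$

For $0<\lambda<1$, this is smaller than the corresponding constant $(1-\gamma\lambda)^2/[(1-\gamma)(1+\gamma-2\gamma\lambda)]$ for continuing chains, which Tsitsiklis and Van Roy (1997) credit to Papavassiliou. The argument is close to the oblique projection view of Scherrer (2010), and to the rescaling used by Tsitsiklis and Van Roy (1999) for average costs.

## 4 Rate of Convergence

### 4.1 The upper bound

For any trace and contraction, define

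$$M(f)=\sum_{j,l\ge0}\psi_j\psi_l\langle f,T^{|j-l|}f\rangle.$$

For TD(λ), summing the series and then using (8) and (9) gives

$$M(f)=\frac{2\langle f,U^{-1}f\rangle-\|f\|^2}{1-\beta^2}=\frac{\|U^{-1}f\|^2-\beta^2\|TU^{-1}f\|^2}{1-\beta^2}=\cosh^2b\,\big(\|Pu\|^2+\sinh^2b\;\mathcal D(u)\big).\tag{11}$$

The trace $e_t=e_t(f)$ of TD(λ) satisfies

$$e_t^2=2f(i_t)e_t-f(i_t)^2+\gamma^2\lambda^2e_{t-1}^2,\qquad e_0=0.$$

Each step is followed by another with probability at most $p$, so $\mathbb E\sum_te_{t-1}^2\le p\,\mathbb E\sum_te_t^2$. Summing the identity and using (4) gives $\mathbb E\sum_te_t^2\le M(f)$. By (6), $\mathcal V(\Pi Af)\le\sigma^2M(f)$. Part 2 of Theorem E therefore follows from the next lemma.

> **Lemma 2** For TD(λ), any contraction $T$, any subspace $\mathcal F$ and any $f\in\mathcal F$,
> $$M(f)\le\rho(\lambda)\,\|V^{-1}\Pi Af\|^2.$$
> Equality holds for some contraction of the plane, with $\mathcal F$ a line and $f\ne0$.

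*Proof.* Let $f\ne0$, write it as in (9), and put $g=\Pi u$. By (10), $g\ne0$, so we may scale $f$ to make $\|g\|=1$. Since $V^{-1}\Pi Af=(\cosh b)Pg$, we must bound

$$\frac{\|Pu\|^2+\sinh^2b\;\mathcal D(u)}{\|Pg\|^2}.\tag{12}$$

If $u=g$, this is at most $\cosh^2b\le\rho$, by (8). Suppose that $u\ne g$. Then $S>0$, since otherwise $u=f\in\mathcal F$.

*The numerator.* Define

$$R=\frac{u-g}S,\qquad F=\frac{f-Cg}S,\qquad W=(\cosh a)g+(\sinh a)F,\qquad\nu=1-\|F\|^2.$$

Here $F,W\in\mathcal F$ and $R\perp\mathcal F$. We have $Ju=F-CR$, so $\mathcal D(u)=\nu-\|R\|^2$, and in particular $\nu>0$. Since $C\sinh a-S\cosh a=\sinh b$, we also have $Pu=W-(\sinh b)R$. The numerator of (12) is therefore

$$\|W\|^2+\nu\sinh^2b.$$

*The denominator.* Write $Jg=F+G+G'$, with $G\in\mathcal F$ and $G'\perp\mathcal F$. For real $s$, the vector $(1+s)u-g$ equals $sg+(1+s)SR$. Its image under $J$ is $(sF-G)-((1+s)CR+G')$. Using $C^2-S^2=1$,

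$$\mathcal D\big((1+s)u-g\big)=s^2-\|sF-G\|^2+S^2\|G'\|^2-\|(1+s)R+CG'\|^2.\tag{13}$$

This is non-negative. Drop the last term and set $s=-\langle F,G\rangle/\nu$, to get

$$S^2\|G'\|^2\ge\|G\|^2+\langle F,G\rangle^2/\nu=\langle G,N^{-1}G\rangle,$$

where $Ny=y-\langle F,y\rangle F$. Now $Pg=W+(\sinh a)(G+G')$, so

$$\begin{aligned}\|Pg\|^2&\ge\min_y\left\{\|W+y\|^2+S^{-2}\langle y,N^{-1}y\rangle\right\}\\&=\langle W,(I+S^2N)^{-1}W\rangle=\frac1{C^2}\left(\|W\|^2+\frac{S^2\langle F,W\rangle^2}{1+S^2\nu}\right).\end{aligned}$$

*The comparison.* It remains to prove that

$$C^2\big(\|W\|^2+\nu\sinh^2b\big)\le\rho\left(\|W\|^2+\frac{S^2\langle F,W\rangle^2}{1+S^2\nu}\right).\tag{14}$$

The quantities $\|W\|^2$, $\langle F,W\rangle$ and $\nu$ are affine functions of $y_1=\langle F,g\rangle$ and $y_2=\|F\|^2$. The point $(y_1,y_2)$ lies in the compact convex region $y_1^2\le y_2\le1$. The level sets of $\langle F,W\rangle/(1+S^2\nu)$ in this region are line segments, and on each of them both sides of (14) are affine. So it suffices to check (14) on the boundary of the region.

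Where $y_2=1$, we have $\nu=0$, and (14) follows from $\rho\ge C^2$. On the rest of the boundary, put $y_1=-\tanh\varphi$ and $y_2=y_1^2$. Then

$$\nu=1/\cosh^2\varphi,\qquad\|W\|^2=\nu\cosh^2(a-\varphi),\qquad\langle F,W\rangle^2=(1-\nu)\|W\|^2.$$

The right side of (14) becomes $\rho C^2\|W\|^2/(1+S^2\nu)$. So (14) says that the product in (3) is at most $\rho$, which is true by definition.

*Equality.* For $\lambda=1$, take $T=0$. For $\lambda<1$, let $g,g'$ be an orthonormal basis of the plane, and let $\varphi$ attain the maximum in (3). Regard $F,W,G$ as coordinates along $g$, and $R,G'$ as coordinates along $g'$. Set $F=-\tanh\varphi$, define $\nu$ and $W>0$ as before, and put

$$G=-\frac{S^2\nu W}{(1+S^2\nu)\sinh a},\qquad G'=\frac G{S\sqrt\nu},\qquad s_0=-\frac{FG}\nu,\qquad R=-\frac{CG'}{1+s_0}.$$

Substitution gives

$$1+s_0=\frac{CSW+(C-SF)\sinh b}{(1+S^2\nu)\sinh a},\qquad R=\frac{\sqrt\nu\;CSW}{CSW+(C-SF)\sinh b},$$

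so $0<R\le\sqrt\nu$. Let $u=g+SRg'$, and define $J$ by

$$Jg=(F+G)g+G'g',\qquad Ju=Fg-CRg'.$$

Expression (13) now equals $(\nu-R^2)(s-s_0)^2\ge0$. Multiples of the vectors $(1+s)u-g$ are dense in the plane, so $J$ is a contraction.

The vector $f=Cu+SJu=(C+SF)g$ spans a line $\mathcal F$ for which $\Pi u=g$. Finally, $\|Pg\|^2=W^2/(1+S^2\nu)$, so (12) equals the product in (3). ∎

We can now prove part 3 of Theorem E. If $v\notin\mathcal F$, the ratio tends to $\|z_\infty-v\|^2/\|v-\Pi v\|^2$, which is at most $C^2\le\rho$. If $v\in\mathcal F$, sum part 2 over an orthonormal basis.

For shifted rewards, the run is the sum of the unshifted run and a run from zero weights with rewards $\eta_n(i_t)$. The latter is linear in $\eta_n$. Applying Lemma 1 to each coordinate of $\eta_n$ shows that its average is within $O(\|\eta_n\|n^{-1/2})$ of its limit, in root mean square. So $\bar z_n-v$ is the sum of three terms:

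- a deterministic term, with squared norm at most $C^2\|v-\Pi v\|^2$;
- a zero-mean term, with mean square at most $\rho\tau/n$;
- a remainder that is $o(n^{-1/2})$ in root mean square.

The bound follows.

### 4.2 The bounds are exact

Any contraction can be imitated by an absorbing chain. A subscript 0 marks quantities that are defined from $T_0$.

> **Lemma 3** Let $T_0$ be a contraction of $\mathbb R^k$. For each $L\ge1$ there is an allowed chain, and a linear isometry $\iota$ from $\mathbb R^k$ into the functions on its states, such that as $L\to\infty$:
>
> 1. $\|\phi(T)\iota-\iota\phi(T_0)\|\to0$ for every power series $\phi$ with absolutely summable coefficients.
> 2. $\mathbb E\sum_te_t(\iota f)^2\to M_0(f)$ for every trace and every $f\in\mathbb R^k$.

*Proof.* A state in layer $t$, for $1\le t\le L$, is a string $(\varepsilon_t,\dots,\varepsilon_L)$ of vectors in $\{\pm1\}^k$. The chain starts uniformly in layer 1. From layer $t<L$, it deletes the first vector with probability $p$, and otherwise terminates. From layer $L$, it terminates. So $d$ is uniform on layer $t$, with total mass $p^{t-1}$.

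Define $Y_L=\varepsilon_L$ and

$$Y_t=T_0^TY_{t+1}+(I-T_0^TT_0)^{1/2}\varepsilon_t.$$

Each $Y_t$ is a function of the state in layer $t$. For a uniform string, $\mathbb EY_{t-j}Y_t^T=(T_0^T)^j$ for $0\le j<t$. Let $\iota f$ equal $f\cdot Y_t/\sqrt{Lp^{t-1}}$ on layer $t$. Then $\iota$ is an isometry.

Outside layer 1, $Q^*$ averages over the deleted vector, so $T\iota f=\iota T_0f$ there. On layer 1, $T\iota f=0$. Hence $\|T\iota-\iota T_0\|\le L^{-1/2}$, and

$$\|T^j\iota-\iota T_0^j\|\le\min(2,jL^{-1/2}).$$

Dominated convergence proves the first claim. Termination is independent of the string, so

$$\mathbb E\sum_te_t(\iota f)^2=\frac1L\sum_{t=1}^L\ \sum_{j,l<t}\psi_j\psi_l\langle f,T_0^{|j-l|}f\rangle,$$

which proves the second. ∎

Given a subspace $\mathcal F_0$ of $\mathbb R^k$, equip these chains with $\mathcal F=\iota\mathcal F_0$ and independent $N(0,\sigma^2)$ rewards, so that $v=0$. For any stable trace and $f\in\mathcal F_0$, equation (6) and Lemma 3 give

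$$\mathcal V(\Pi A\iota f)\to\sigma^2M_0(f),\qquad B(\Pi A\iota f)\to\sigma^2\|V_0^{-1}\Pi_0A_0f\|^2.\tag{15}$$

The case of equality in Lemma 2 thus yields single-feature problems whose inefficiency tends to $\rho(\lambda)$. On these problems, the limit in part 3 is the inefficiency. So the constants in parts 2 and 3 are exact.

For part 1, the case $\lambda=1$ is immediate, since then $C=1$. For $\lambda<1$, let $J_0$ be a rotation of the plane whose angle has cosine $-S/C$. This gives equality in (10). On the corresponding chains, use a single feature $f$ in the range of $\iota$, and choose mean rewards so that $v=Af$. Then $z_\infty=f\,\|Af\|^2/\langle f,Af\rangle$, and

$$\frac{\|z_\infty-v\|^2}{\|v-\Pi v\|^2}=\frac{\|f\|^2\|Af\|^2}{\langle f,Af\rangle^2}\to C^2.$$

Finally, both $\rho$ and the inefficiency on a fixed problem are continuous in λ. By compactness, there are finitely many of our single-feature problems with $v=0$ such that, at every λ, one of them has inefficiency above $\rho(\lambda)-\epsilon$. Take their disjoint union, start in each with equal probability, and give each its own feature. For a function supported on one component, $\mathcal V$ and $B$ are multiplied by the same factor. This gives the single problem required, and completes the proof of Theorem E.

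### 4.3 The best λ

We now prove Theorem L. The product in (3) is unchanged when $(b,\varphi)$ is replaced by $(a-b,a-\varphi)$. So $\rho$, as a function of $b$, is symmetric about $a/2$. This is the stated symmetry in λ, because

$$\tanh(a-b)=\theta\,\frac{1-\lambda}{1-\theta^2\lambda}.$$

At $b=0$, the maximum in (3) is $\cosh^2a=H$.

For $K\ge1$, the function

$$1+\frac{\sinh^2b}K=\Big(1-\frac1{2K}\Big)+\frac{e^{2b}+e^{-2b}}{4K}$$

is a positive combination of distinct exponentials, so its logarithm is strictly convex in $b$. Thus $\log\rho$ is an attained maximum of strictly convex functions of $b$, and is itself strictly convex. By symmetry, it decreases strictly up to $b=a/2$, and increases strictly thereafter. The identity $\tanh(a/2)=\theta/(1+\sqrt{1-\theta^2})$ gives $\lambda^*$.

To evaluate the minimum, put $Z=\cosh\varphi\cosh(a-\varphi)$, which ranges over $[(c+1)/2,\infty)$. We have

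$$\sinh^2(a/2)=(c-1)/2,\qquad\cosh^2\varphi+\cosh^2(a-\varphi)=2cZ-c^2+1.$$

At $b=a/2$, the product in (3) is therefore

$$1+2cy-(2c+1)y^2,\qquad\text{where}\quad y=\frac{c-1}{2Z}\in\Big(0,\frac{c-1}{c+1}\Big].$$

The vertex $y=c/(2c+1)$ lies in this interval exactly when $c\ge1+\sqrt2$. Otherwise, the maximum is at the right endpoint. This gives the two stated values. Both are at most the value at the vertex, which is

$$\frac c2+\frac34+\frac1{4(2c+1)}<\frac c2+1.\qquad∎$$

## 5 Traces of Other Shapes

We now prove Theorem S. Taking $T_0=0$ in (15) shows that the worst-case inefficiency is at least 1, which settles the case $c\le2$. Suppose then that $c>2$, and that some stable trace has inefficiency at most $\rho_0=c/2$ on every problem with $v\in\mathcal F$. We derive a contradiction in four steps.

*Step 1: removing the representation.* Let $T$ be any contraction. If $V(\psi(T)f-y)=Af-Vy$ is orthogonal to both $f$ and $Vy$, then $Vy$ is the projection of $Af$ onto their span. In that case (15) gives $M(f)\le\rho_0\|y\|^2$.

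Consider the set of all triples

$$\Big(\rho_0\|y\|^2-M(f),\ \ \langle Af-Vy,f\rangle,\ \ \langle Af-Vy,Vy\rangle\Big),$$

as $T$, $f$ and $y$ vary. Direct sums add these triples, so the set is a convex cone. We have just seen that it misses the negative half of the first axis. Hence there is a non-zero vector $(m_0,m_1,m_2)$, with $m_0\ge0$, whose inner product with every triple is non-negative. This use of separation is the S-procedure of control theory (Megretski & Treil, 1993).

We need only two kinds of contraction. One is $T=0$ on the real line, for which $M(f)=f^2\sum_j\psi_j^2$. The other is multiplication by a complex number $\zeta$ of modulus 1 on $\mathbb C=\mathbb R^2$, for which $M(f)=|\psi(\zeta)f|^2$. Write $V(\zeta)=1-\theta\zeta$ and $A(\zeta)=V(\zeta)\psi(\zeta)$.

Suppose that $m_0=0$. Then $T=0$ gives $(\psi_0f-y)(m_1f+m_2y)\ge0$ for all real $f,y$, so $(m_1,m_2)$ is a positive multiple of $(\psi_0,-1)$. Now take $T=\zeta$, and choose $Vy$ midway between $A(\zeta)f$ and $\psi_0f$. This forces $A(\zeta)=\psi_0$ on the whole circle. The trace is then a multiple of that of TD(1), whose worst case is $H>\rho_0$.

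So $m_0>0$, and there are real $s$ and $\omega$ such that, for all $T$, $f$ and $y$,

$$M(f)\le\rho_0\|y\|^2+2\big\langle V(\psi(T)f-y),\ sf-\omega Vy\big\rangle.\tag{16}$$

Taking $T=0$ and $y=0$ gives $0<\sum_j\psi_j^2\le2s\psi_0$, so $s\ne0$. Replacing $\psi$ by $\psi/s$ and $f$ by $sf$, we may assume that $s=1$ and $\psi_0>0$.

*Step 2: an inequality on the circle.* Taking $y=0$ in (16) shows that $\operatorname{Re}A\ge0$ on the unit circle. Since $A(0)>0$, the minimum principle gives $\operatorname{Re}A>0$ inside it. Nor can $\psi$ vanish on the circle, since (16) would then fail when $f$ is a large multiple of $Vy\ne0$. Thus $\psi$ has no zero on the closed disc, and is positive on its real diameter. The function

$$\chi(\zeta)=1/\psi(\zeta)-\omega V(\zeta)$$

is analytic in the disc and continuous on its closure.

On the circle, substitute $f=x/\psi(\zeta)$ and $y=x-x'$ in (16). This gives, for all complex $x$ and $x'$,

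$$(\rho_0-1)|x|^2+2\operatorname{Re}\big[x\,\overline{x'}\,(\overline V\chi-\rho_0)\big]+(\rho_0+2\omega|V|^2)|x'|^2\ge0.$$

The determinant of this form is non-negative. Since $\zeta\overline{V(\zeta)}=\zeta-\theta$,

$$|(\zeta-\theta)\chi(\zeta)-\rho_0\zeta|^2\le(\rho_0-1)\big(\rho_0+2\omega|V(\zeta)|^2\big)\qquad\text{for }|\zeta|=1.\tag{17}$$

If $\omega\le0$, the maximum principle at $\zeta=\theta$ would give $\rho_0^2\theta^2\le\rho_0(\rho_0-1)$, that is, $\rho_0\ge H$. So $\omega>0$.

*Step 3: a lower bound on the trace.* The right side of (17) is a positive trigonometric polynomial of degree one. It factors as $\ell(\zeta)\ell(1/\zeta)$, where $\ell(\zeta)=\ell_0-\ell_1\zeta$ and $\ell_0>\ell_1>0$. Comparing coefficients of $\zeta$, and evaluating the factorisation at $\zeta=\theta$, gives

$$\ell_0\ell_1=2\omega\theta(\rho_0-1),\qquad\ell(\theta)\ell(1/\theta)=\rho_0(\rho_0-1).\tag{18}$$

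Since $\ell$ has no zero on the closed disc, the maximum principle gives

$$|(\zeta-\theta)\chi(\zeta)-\rho_0\zeta|\le|\ell(\zeta)|\qquad\text{for }|\zeta|\le1.\tag{19}$$

At $\zeta=\theta$, this says that $\Delta:=\ell(\theta)-\rho_0\theta\ge0$. By (18), $\ell(1/\theta)\le(\rho_0-1)/\theta$. Therefore

$$\ell_1=\theta H\big(\ell(\theta)-\ell(1/\theta)\big)\ge H-\rho_0+\theta H\Delta\ge(H-\rho_0)(1+\theta\Delta),$$

$$\ell_0=\ell(\theta)+\theta\ell_1\ge\theta(\ell_1+\rho_0).$$

Let $\beta_*=\theta\lambda^*$. Then

$$\theta-\beta_*=\frac\theta{c+1},\qquad V(\beta_*)=\frac1c,\qquad1-\beta_*^2=\frac2{c+1}.$$

Since $c>2$, we have $\theta^2H=c^2-1\ge c+1$. So $1/(\theta-\beta_*)\le\theta H\le\theta(\ell_1+\rho_0)$. Evaluating (19) at $\beta_*$ now gives

$$\chi(\beta_*)\le\ell_1+\rho_0+\frac\Delta{\theta-\beta_*}\le(\ell_1+\rho_0)(1+\theta\Delta)\le\frac{\ell_0\ell_1}{\theta(H-\rho_0)}=\frac{2\omega(\rho_0-1)}{H-\rho_0}.$$

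Substituting $\rho_0=c/2$ and $H=c^2$,

$$\frac1{\omega\psi(\beta_*)}=V(\beta_*)+\frac{\chi(\beta_*)}\omega\le\frac{4c-5}{c(2c-1)}.\tag{20}$$

*Step 4: an upper bound on the trace.* Take $T=0$ and $y=f/\omega$ in (16). The inner product vanishes, leaving $\sum_j\psi_j^2\le\rho_0/\omega^2$. By the Cauchy–Schwarz inequality, $(1-\beta_*^2)\psi(\beta_*)^2\le\sum_j\psi_j^2$. Hence

$$\frac1{\omega\psi(\beta_*)}\ge\sqrt{\frac{1-\beta_*^2}{\rho_0}}=\frac2{\sqrt{c(c+1)}}\ge\frac4{2c+1}.$$

This contradicts (20), because $4c(2c-1)>(4c-5)(2c+1)$. ∎

For $m$-step returns, the bound can be doubled. In that case $A=I-\theta^mT^m$. With a single feature, $T_0=0$ in (15) gives the ratio $H(1-\theta^{2m})$. A rotation gives $|A(\zeta)|^2/(\operatorname{Re}A(\zeta))^2$, whose maximum over the circle is $1/(1-\theta^{2m})$. One of these two numbers is at least $\sqrt H$. The formulae in Theorem L give $\rho(\lambda^*)<\sqrt H$, so TD($\lambda^*$) has a strictly better worst case than every $m$-step method.

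## 6 Discussion

We have found the exact worst-case cost of each λ for averaged linear TD(λ). The U shape of this cost is present even when the true values can be represented and the limit has no bias. A long trace collects needless noise when a feature changes quickly. A short trace gives a weak restoring force when a feature oscillates slowly. The symmetry $b\mapsto a-b$ exchanges the two costs, and balancing them reduces the loss from $H$ to about $\sqrt H/2$. The worst-case bias factor never exceeds the worst-case variance factor, so allowing for bias leaves the minimax λ unchanged.

The results have several limits:

- They are asymptotic, and concern averaged weights with updates after each sequence.
- The standard (2) uses the largest noise variance over the states. A problem with very uneven noise can be easier than this standard suggests.
- The chains that approach the worst case are artificial, and another λ may be much better on a particular problem.
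- Undiscounted chains are covered only when termination is possible at every step.
- Theorem S concerns the least efficiently estimated linear function of the predictions, and traces with fixed scalar weights. It makes no claim about total squared error, or about traces that adapt to the state or the data (*eg* White & White, 2016).

Within these limits, $\lambda^*$ is a choice that needs no knowledge of the chain beyond $\gamma$ and $p$. The last statement of Theorem E shows that tuning λ separately for each problem cannot improve its worst-case inefficiency. Theorems L and S show that reshaping the trace can improve it by less than 1. Whether that remaining gap can be closed, so that the exponential trace is exactly minimax, is open.
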